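# KKT Conditions of Any Prescribed Order Fail on an Open Set of Bilevel Programs with Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karush-Kuhn-Tucker (KKT)-type conditions for the bilevel programming problem (BLPP) are proved under constraint qualifications, some of which are generic when the leader has one variable. We show that if the lower level has equality constraints, then no multiplier rule with derivatives of bounded order is generic in all dimensions. For each $r$ we construct, in dimensions that grow with $r$, a nonempty open set of smooth BLPPs, each with a unique global solution. At this solution the gradient of the leader's objective is not a linear combination of the gradients of the lower-level objective, the active constraints, and their derivatives of order less than $r$ in the follower's variables. On the same set, no reformulation by a gap function that is Lipschitz in the data for the supremum norm is partially calm, and no power of such a function with exponent at least $1/r$ is an exact penalty. The proof combines the Euler-Jacobi formula with a rigidity property of cubic forms.

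*Key words:* bilevel programming problems; necessary optimality conditions; constraint qualifications; equality constraints; genericity; partial calmness

*MSC2020 subject classification:* Primary: 90C46, 90C26; secondary: 90C31, 14P05

## 1. Introduction

We study the optimistic bilevel programming problem

$$\begin{aligned}(\text{BLPP})\quad \min_{x,y}\ &F(x,y)\\ \text{s.t. }&y\in S(x),\qquad G_k(x,y)\le0\quad k\in K,\end{aligned}$$

in which $S(x)$ is the set of global solutions of

$$\begin{aligned}(\mathrm P_x)\quad \min_y\ &f(x,y)\\ \text{s.t. }&g_i(x,y)\le 0\quad i\in I,\qquad h_j(x,y)=0\quad j\in J.\end{aligned}$$

Here $x\in R^n$, $y\in R^m$, the index sets are finite, and all functions are $C^\infty$. We write $Y(x)$ and $V(x)$ for the feasible set and the optimal value of $(\mathrm P_x)$, and $\mathcal F$ for the feasible set of the BLPP.

Necessary conditions for the BLPP are usually derived from a single-level problem. The classical choice replaces $(\mathrm P_x)$ by its stationarity conditions. Ye and Zhu [19] used instead the constraint $f(x,y)-V(x)\le0$, together with the partial calmness condition. Since partial calmness is restrictive (see Henrion and Surowiec [10]), the two choices were combined in [20], and second-order conditions of the lower level were added by Ma et al. [16]. Directional versions are given in [2, 3].

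Ye [18] set out to obtain a KKT condition with no convexity, no uniqueness and no Mangasarian-Fromovitz constraint qualification in the lower level. For $J=\varnothing$ she replaced $f-V$ by

$$\psi(x,y)=\max_{y'\in C}\sigma(x,y,y'),\qquad \sigma(x,y,y')=\min\Big\{f(x,y)-f(x,y'),\ -\max_{i\in I}g_i(x,y')\Big\},$$

where $C$ is a large compact set. This function is Lipschitz without any lower-level regularity, and its generalized gradient is estimated by Fritz John multipliers. She remarked that equality constraints could be added in a straightforward way. They cannot be added as pairs of inequalities, because $\psi$ is then nowhere positive.

The standard constraint qualifications fail for these reformulations, so it is natural to ask whether the resulting rules at least hold for generic data. For $n=1$, Jongen and Shikhman [13] described the generic feasible set and its optimality conditions, and Ke et al. [14] proved that partial calmness of a combined program is generic. In generalized semi-infinite programming with index sets given by inequalities, Günzel et al. [9] obtained a generic description of local minimizers in every dimension. Generic lower-level regularity at almost every $x$, as in Jiang et al. [12], does not reach the particular $x$ that the leader selects. On the negative side, Bolte et al. [5] showed how irregular the value function of a smooth BLPP can be, and Beck et al. [4] showed that tiny violations of lower-level feasibility can move the solution far. These results leave open whether some fixed multiplier rule holds at the solutions of typical programs in all dimensions.

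Our purpose is to show that, with lower-level equality constraints, there is no such rule. Let $D\in\{12,18,24,\dots\}$. Theorem 5.1 and Corollary 5.1 give a nonempty open set of BLPPs, with $m=D+4$ follower variables and $m$ equality constraints, in which every program has the following properties.

- The follower has a solution for every admissible $x$, and the BLPP has a unique global solution.
- At that solution a KKT condition of order $D$ holds, but every KKT or Fritz John condition of lower order fails.
- The derivatives of order less than $D$ do not determine whether there is a feasible descent direction.
- A uniform perturbation of size $\varepsilon$ in one equality constraint can lower the optimal value by a constant times $\varepsilon^{1/D}$. Consequently no analogue of $\psi$ that is Lipschitz in the data is partially calm.

The number $n$ of leader variables is exponential in $D$. We make no claim about programs with inequality constraints only, about sequential optimality conditions, or about rules that leave a subdifferential of $V$ uncomputed.

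The mechanism is as follows. The follower maximizes one coordinate over the zeros of a system of equations, and the leader controls the lower-order coefficients of the system. We find a multiple zero that cannot be split, by any perturbation, without sending a real zero above a certain linearly defined center. It is then optimal for the leader to keep the zero intact. A similar effect makes multiple eigenvalues persist at minimizers of the spectral abscissa (Burke et al. [6]), but there the perturbations remain matrix problems, whereas here all smooth perturbations are allowed.

We borrow two tools. Counting real zeros by a signature, bounding the signature with the Euler-Jacobi formula, and attaining the bound with products of linear forms come from Arnold [1] and Khovanskii [15]. The rigidity of cubic forms that we use is the small tangent space property of Iarrobino and Emsalem [11], studied for general cubics by Szafarczyk [17]. We prove directly the case that we need. The new step is the inequality of Lemma 4.1, which joins the two.

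## 2. Multiplier rules and gap functions of finite order

Throughout, $\nabla$ is the gradient in $(x,y)$, and $\|e\|_{C^l}$ is the supremum of the derivatives of $e$ up to order $l$. At the solutions constructed below the lower-level solution is unique and no inequality is active, so we give the first definition for that case.

**Definition 2.1.** Let $(\bar x,\bar y)\in\mathcal F$ with $S(\bar x)=\{\bar y\}$ and no active inequality constraint. The *Fritz John condition of order $r$* holds if there are real numbers $\mu,\lambda_\alpha,\gamma_{j\alpha}$, not all zero, such that at $(\bar x,\bar y)$

$$\mu\nabla F+\sum_{|\alpha|<r}\Big(\lambda_\alpha\nabla\partial_y^\alpha f+\sum_{j\in J}\gamma_{j\alpha}\nabla\partial_y^\alpha h_j\Big)=0. \tag{1}$$

The *KKT condition of order $r$* holds if one can take $\mu=1$.

**Remark 2.1.** No sign or other restriction is placed on the multipliers, so any specific rule of this shape implies (1). The condition of [18, Theorem 3.1], with free multipliers for the equalities, implies the KKT condition of order one, with or without its closure operation. The rules of the classical and combined approaches have order two, and adding second-order lower-level conditions gives order three. More generally, suppose the constraints of a reformulation are smooth functions of auxiliary variables and of the derivatives $\partial_y^\alpha f,\partial_y^\alpha h_j$ with $|\alpha|<r$. By the chain rule, its KKT conditions imply (1) with $\mu=1$.

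The next definition isolates the one property of $\psi$ that we shall use.

**Definition 2.2.** A function $\psi$ is a *gap function of order $l$* at $(\bar x,\bar y)$ if there is $L>0$ such that

$$\psi(x,y)\le L\|e\|_{C^l}$$

whenever $(x,y)$ is near $(\bar x,\bar y)$, $e$ is a smooth map with $\|e\|_{C^l}$ small, and $y$ solves $(\mathrm P_x)$ with $h(x,\cdot)$ replaced by $h(x,\cdot)+e$.

Any construction that is nonpositive at lower-level solutions and is Lipschitz in the data for the $C^l$ norm gives such a function. The residual of the lower-level Fritz John conditions has order one. The function $f-V$ is in general not covered.

**Example 2.1.** Let $\psi(x,y)$ be the infimum of those $t\ge0$ for which there is a continuous map $e$, bounded by $t$, such that $\sigma(x,y,y')\le t$ at every zero $y'\in C$ of $h(x,\cdot)+e$. This is a robustness radius in the sense of Franek and Krčál [8]. It vanishes when $y\in S(x)$. It is Lipschitz in the data for the supremum norm, since a change in $h$ can be absorbed in $e$. Thus it is a gap function of order zero. For $J=\varnothing$ it is the positive part of Ye's function.

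## 3. A rigid system of equations

Fix an odd integer $\nu\ge5$ and put

$$N=3\nu,\qquad D=N-3,\qquad m=N+1,\qquad \Pi=2^N-2(N+1).$$

We write $y=(s,z)\in R\times R^N$. Let $\mathcal H_l$ be the space of forms of degree $l$ in $z$, and let $\partial_\xi$ be the derivative in the direction $\xi\in R^N$. A polynomial is *multi-affine* if it has degree at most one in each $z_j$. No restriction is placed on its degree in $s$.

For a linear functional $\Phi$ on $\mathcal H_3$ let

$$\mathcal I=\{p\in\mathcal H_2:\ \Phi(p\ell)=0\ \text{ for all }\ell\in\mathcal H_1\},$$

and let $\mathcal I^2\subseteq\mathcal H_4$ be the span of the products of two elements of $\mathcal I$. By the product rule, each functional $\Phi\circ\partial_\xi$ on $\mathcal H_4$ vanishes on $\mathcal I^2$.

**Definition 3.1.** The functional $\Phi$ is *rigid* if

(R1) for each nonzero $\ell\in\mathcal H_1$ there is $a\in\mathcal H_2$ with $\Phi(\ell a)\ne0$;

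(R2) every functional on $\mathcal H_4$ that vanishes on $\mathcal I^2$ has the form $\Phi\circ\partial_\xi$.

Under (R1), $\dim\mathcal I=\binom N2$ and the map $\xi\mapsto\Phi\circ\partial_\xi$ is injective. Then (R2) says that $\mathcal I^2$ has the least possible codimension, namely $N$. Hence rigidity is a Zariski open condition.

**Lemma 3.1.** *There is a rigid $\Phi$ that vanishes on every monomial divisible by a square.*

*Proof.* Take the generalized Petersen graph with vertices $o_i,o_i'$ $(i\in\mathbb Z/\nu)$ and edges $o_io_{i+1}$, $o_io_i'$, $o_i'o_{i+2}'$. It has $N$ edges, every vertex has degree three, and no cycle has length less than five. It stays connected when the two ends of an edge are deleted, since each of the two $\nu$-cycles stays connected and a spoke survives.

Index the variables by the edges. For a vertex $v$ let $z_v$ be the product of the three variables at $v$. Let $\Phi$ equal $1$ on each $z_v$ and $0$ on all other monomials. Then (R1) holds, because $\Phi(\ell z_v/z_e)$ is the coefficient of $z_e$ in $\ell$ when $v$ is an end of $e$.

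Call two edges adjacent if they are distinct and share a vertex. The space $\mathcal I$ contains $z_az_b$ whenever $a,b$ are not adjacent, including the case $a=b$. For each edge $e=vv'$ it also contains

$$\pi_e=z_v/z_e-z_{v'}/z_e .$$

Let $\Psi$ vanish on $\mathcal I^2$. We first show that $\Psi$ vanishes on every monomial $z_az_bz_cz_d$ that is divisible by no $z_v$. This is clear if the four factors split into two nonadjacent pairs. Otherwise choose an adjacent pair from each of the three splittings. The chosen pairs form a triangle or a star. A triangle would give three distinct edges at one vertex, which is excluded. So we may assume that $a$ is adjacent to $b,c,d$. Two of these, say $b$ and $c$, meet $a$ at the same vertex $v$, and therefore $b=c$. Likewise, either $d=b$ or $d$ meets $a$ at its other end.

Let $e$ be the third edge at the common vertex of $a$ and $d$, and let $a',d'$ be the other two edges at the far end of $e$. Since $z_b^2\pi_e\in\mathcal I^2$, we have $\Psi(z_b^2z_az_d)=\Psi(z_b^2z_{a'}z_{d'})$. There is a walk without backtracking, of length at most four, whose first edge is $b$ and whose last edge is $a'$. Its vertices are distinct, so $b$ is not adjacent to $a'$. The same holds for $d'$. Hence $(z_bz_{a'})(z_bz_{d'})\in\mathcal I^2$, which proves the claim.

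It remains to consider the numbers $t(e,v)=\Psi(z_ez_v)$. If $a=vv'$ is not adjacent to $e$, then $z_ez_a\pi_a\in\mathcal I^2$ gives $t(e,v)=t(e,v')$. By connectedness, $t(e,v)$ has a common value $t_e$ at all vertices $v$ not on $e$. Now let $v$ be an end of $e$, with other edges $a=vv_a$ and $b=vv_b$. Then

$$\pm\pi_a\pi_b=z_ez_v-z_ez_{v_a}-z_ez_{v_b}+(z_{v_a}/z_a)(z_{v_b}/z_b).$$

The last monomial is divisible by no $z_{v'}$, so $t(e,v)=2t_e$. Thus $\Psi$ is determined by the $N$ numbers $t_e$, and (R2) follows. □

We next recall the global residue; see Cattani and Dickenstein [7]. Call $N$ quadratic forms $Q=(Q_1,\dots,Q_N)$ *admissible* if the multi-affine polynomials span $R[z]/(Q)$. This is a Zariski open condition, and it implies that the origin is the only complex zero of $Q$. If $q-Q$ is affine, then $R[z]/(q)$ has dimension $2^N$, and the squarefree monomials are a basis. The global residue is a linear functional $\lambda_q$ on $R[z]$ with three properties.

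(a) It vanishes on the ideal $(q)$, and $\lambda_q(ab)$ is a nondegenerate pairing on $R[z]/(q)$.

(b) For fixed $Q$ and $a$, the number $\lambda_q(a)$ is a polynomial in the coefficients of $q-Q$.

(c) If the complex zeros of $q$ are simple, then $\lambda_q(a)=\sum_{q(\zeta)=0}a(\zeta)/\det q'(\zeta)$.

The functional $\lambda_Q$ vanishes on forms of degree other than $N$. If $Q_j=z_j^2$, it is the coefficient of $z_1\cdots z_N$.

**Proposition 3.1.** *There are forms $h_0^*,\dots,h_N^*$ in $(s,z)$, of degrees $d_0=D$ and $d_1=\dots=d_N=2$, with $h_0^*$ multi-affine, that have the following properties. Write $h^*(0,\cdot)=(H,Q)$.*

(i) *$Q$ is admissible, and $\Phi(a):=\lambda_Q(Ha)$, $a\in\mathcal H_3$, is rigid.*

(ii) *The system $h_1^*(1,z)=\dots=h_N^*(1,z)=0$ has $2^N$ simple real zeros. The quotient of $h_0^*(1,\cdot)$ by the Jacobian determinant of this system is negative at $N+1$ of them and positive at the others.*

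*Proof.* Condition (i) is Zariski open in the coefficients. It holds if $Q_j=z_j^2$ and $H=\sum_v z_1\cdots z_N/z_v$, by the proof of Lemma 3.1. So it holds on a dense set. Condition (ii) is open in the Euclidean topology, and it suffices to give one example of it.

Take $h_j^*=z_j^2-s^2$ for $j\ge1$. Obtain $h_0^*$ from

$$\prod_{l=2}^{N-2}\Big((2l+1-N)s+\sum_j z_j\Big)$$

by replacing $z_j^2$ with $s^2$ repeatedly. At a point of $\{\pm1\}^N$ with $i$ negative entries, the Jacobian has sign $(-1)^i$, and $h_0^*(1,\cdot)$ has the sign of $\prod_l(2l+1-2i)$. These signs differ exactly when $i=1$ or $i=N$, that is, at $N+1$ points. □

We fix such an $h^*$ from now on. By (i) and (ii), its only complex zero is the origin. Note also that $Q_j\in\mathcal I$ for every $j$.

## 4. Real zeros of the perturbed system

Let $\mathcal P$ be the space of polynomial maps $P=(P_0,\dots,P_N)$ in $y$ with $\deg P_j<d_j$ and $P_0$ multi-affine. A coefficient of a monomial of degree $l$ in $P_j$ is given the *weight* $d_j-l$. Let $\|P\|$ be the largest absolute value of a coefficient, and put

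$$|P|_w=\max|\text{coefficient}|^{1/\text{weight}},\qquad P^t_j(y)=t^{d_j}P_j(y/t)\quad(t>0).$$

Then $|P^t|_w=t|P|_w$. The set $h^*+\mathcal P$ is invariant under translations of $y$.

We study the zeros of $h\in h^*+\mathcal P$ through its slices $h(s,\cdot)$. These belong to

$$\mathcal U=\{u^*+P:\ P\in\mathcal P\text{ independent of }s\},\qquad u^*=(H,Q).$$

For $u=u^*+P\in\mathcal U$ we write $u=(u_0,q)$, $|u|_w=|P|_w$ and $u^t=u^*+P^t$.

Let $B\subset R^N$ be a closed ball. Let $(u_0,q):B\to R\times R^N$ be continuous and without zeros, with $q\ne0$ on $\partial B$. Using the Brouwer degree, define

$$\operatorname{ind}(u_0,q)=\deg(q,\operatorname{int}B\cap\{u_0>0\})-\deg(q,\operatorname{int}B\cap\{u_0<0\}).$$

The index is invariant under homotopies through such maps. For $u\in\mathcal U$ we take $B$ large. If the zeros of $q$ are simple, the index is the sum of the signs of $u_0/\det q'$ over the real zeros.

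Call $u\in\mathcal U$ *extremal* if it has no real zero and $\operatorname{ind}u=\Pi$. The extremal systems form an open set that is invariant under scaling and translation. By Proposition 3.1(ii), $h^*(1,\cdot)$ is extremal.

To $u\in\mathcal U$ we attach the functional

$$w_u(a)=\lambda_q(u_0a),\qquad a\in R[z].$$

By (c) and continuity, $w_{u^t}(a)=t^{l-3}w_u(a)$ for $a\in\mathcal H_l$. Together with (b), this has three consequences.

- The functional $w_u$ vanishes in degree at most two. This is the Euler-Jacobi formula.
- It equals $\Phi$ on $\mathcal H_3$.
- Its restriction $\Psi_u$ to $\mathcal H_4$ is a linear function of the coefficients of weight one.

Replacing $u$ by $u(\cdot+\xi)$ replaces $\Psi_u$ by $\Psi_u-\Phi\circ\partial_\xi$.

The space $\mathcal I^2$ is not contained in $(Q)$, because $(Q)\cap\mathcal H_4$ has codimension $\binom N4>N$. So some $p\in\mathcal I$ has $p^2\notin(Q)$. Taking a large multiple of $p$ as first element, we obtain a basis $(p_i)$ of $\mathcal I$ with $\sum_ip_i^2\notin(Q)$. Choose also $a_1,\dots,a_N\in\mathcal H_4$ with $\Phi(\partial a_i/\partial z_j)=\delta_{ij}$. Define

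$$\tau(u)=\sum_i\Psi_u(p_i^2),\qquad c(u)=(\Psi_u(a_1),\dots,\Psi_u(a_N)).$$

Then $\tau(u(\cdot+\xi))=\tau(u)$ and $c(u(\cdot+\xi))=c(u)-\xi$. By (a), there is a multi-affine form $\omega\in\mathcal H_{D-1}$ with

$$\tau(H+\omega,Q)=\lambda_Q\Big(\omega\sum_ip_i^2\Big)=1. \tag{2}$$

The following inequality bounds all coefficients of an extremal system by linear functions of its coefficients of weight one.

**Lemma 4.1.** *There is a constant $M$ such that every extremal $u$ satisfies*

$$\tau(u)\ge0,\qquad |u|_w\le M\big(\tau(u)+|c(u)|\big).$$

*Proof.* Both sides are homogeneous of degree one under scaling. By compactness it suffices to prove the following for $u$ in the closure of the extremal set: $\tau(u)\ge0$, and if $\tau(u)=0$ and $c(u)=0$, then $u=u^*$.

*Step 1: positivity.* Consider the form $\beta_u(a,b)=w_u(ab)$ on polynomials of degree at most $N$. These polynomials map onto $R[z]/(q)$. Let $E$ be the $(N+1)$-dimensional space of affine functions. Then $\beta_u$ vanishes on $E\times E$.

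For every $u\in\mathcal U$, the map $\ell\mapsto\beta_u(\ell,\cdot)$ is injective on $E$. Indeed, by (R1) a nonconstant $\ell$ is detected by a quadratic form, and a nonzero constant is detected by a cubic form. Hence the orthogonal complement $E^\perp$ has constant dimension and depends continuously on $u$. It always contains $\mathcal I$.

Suppose that $u$ is extremal and that $q$ has simple complex zeros, none of which is a zero of $u_0$. By (c), $\beta_u$ is nondegenerate on $R[z]/(q)$. Each real zero contributes the sign of $u_0/\det q'$ to its signature, and each conjugate pair contributes zero. So the signature is $\Pi$, and there are exactly $N+1$ negative squares. If some $a\in E^\perp$ had $\beta_u(a,a)<0$, then $E+Ra$ would be a negative semidefinite subspace of dimension $N+2$ in $R[z]/(q)$. This is impossible.

Such systems $u$ are dense in the extremal set, as one sees by perturbing the constant terms. Therefore $\beta_u$ is positive semidefinite on $E^\perp$ throughout the closure of that set. In particular $\tau(u)\ge0$ there.

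*Step 2: the case of equality.* Assume now that $\tau(u)=0$ and $c(u)=0$, and write $w=w_u$. Each $p_i$ is a null vector of a semidefinite form, so $\mathcal I$ is orthogonal to $E^\perp$. Hence for each $p\in\mathcal I$ there is a unique $\kappa_p\in E$, linear in $p$, such that

$$w(pa)=w(\kappa_pa)\quad\text{for all }a\in R[z]. \tag{3}$$

In particular $\Psi_u$ vanishes on $\mathcal I^2$. By (R2) and $c(u)=0$, we get $\Psi_u=0$. Taking $a\in\mathcal H_2$ in (3) and using (R1), we see that each $\kappa_p$ is a constant.

Let $\ell\in\mathcal H_1$. For $p,p'\in\mathcal I$, (3) gives $w(\ell pp')=\kappa_p\Phi(\ell p')=0$. By (R2) there is a vector $\xi(\ell)$, linear in $\ell$, with $w(\ell b)=\Phi(\partial_{\xi(\ell)}b)$ for all $b\in\mathcal H_4$. Put $b=pa$ with $p\in\mathcal I$ and $a\in\mathcal H_2$. This gives $\kappa_p\Phi(\ell a)=\Phi(a\,\partial_{\xi(\ell)}p)$, so by (R1)

$$\partial_{\xi(\ell)}p=\kappa_p\ell .$$

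If some $\kappa_p$ were nonzero, the map $\ell\mapsto\xi(\ell)$ would be bijective. Every $p$ with $\kappa_p=0$ would then have zero gradient, contradicting $\dim\mathcal I\ge2$. So all $\kappa_p$ vanish, and $w$ vanishes on the ideal generated by $\mathcal I$.

This ideal contains $\mathcal H_4$. To see this, take a functional on $\mathcal H_4$ that annihilates $\mathcal I\mathcal H_2$. By (R2) it equals $\Phi\circ\partial_\xi$, and by (R1) we have $\partial_\xi p=0$ for all $p\in\mathcal I$. Taking $p=Q_j$ gives $Q(\xi)=0$, so $\xi=0$.

Thus $w$ vanishes on all forms of degree other than three, that is, $w=w_{u^*}$. It therefore vanishes on both $(q)$ and $(Q)$. The affine functions $q_j-Q_j$ then lie in the kernel of $\beta_u$, so $q=Q$. Finally $\lambda_Q((u_0-H)a)=0$ for all $a$. Since $u_0-H$ is multi-affine, (a) gives $u_0=H$. □

Put $\tau^*=\tau(h^*(1,\cdot))$ and $c^*=c(h^*(1,\cdot))$. Then $\tau^*>0$. Otherwise Lemma 4.1 would make a translate of $h^*(1,\cdot)$ equal to $u^*$, which has a real zero.

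For $P\in\mathcal P$ and $h=h^*+P$ we write $\tau(P)=\tau(h(0,\cdot))$. This is a linear functional on $\mathcal P$, and $\tau(P^t)=t\,\tau(P)$. The coefficients of weight one of a slice are affine in $s$, so

$$\tau(h(s,\cdot))=\tau(P)+s\tau^*,\qquad c(h(s,\cdot))=c(h(0,\cdot))+sc^*. \tag{4}$$

We identify $\omega$ with $(\omega,0,\dots,0)\in\mathcal P$, so that $\tau(\omega)=1$ by (2).

**Proposition 4.1.** *There are $\varepsilon\in(0,1)$ and $\varrho\ge1$ with the following property. Let $P\in\mathcal P$ satisfy*

$$P(0)=0,\qquad |P|_w=1,\qquad \tau(P)\le\varepsilon .$$

*Then every continuous map on $\{|y|\le\varrho\}$ whose components are within $\varepsilon$ of those of $h^*+P$ has a zero with $s\ge\varepsilon$.*

*Proof.* First fix $P$ with $P(0)=0$, $|P|_w=1$ and $\tau(P)\le0$, and let $h=h^*+P$. Put

$$s_0=-\tau(P)/\tau^*\ge0,\qquad z^0=c(h(s_0,\cdot)),\qquad \tilde h=h(\cdot+(s_0,z^0)).$$

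We have $\tilde h\ne h^*$. Otherwise $h(0)=0$ would force $(s_0,z^0)=0$, and then $P=0$. By (4), the slices of $\tilde h$ have $\tau=s\tau^*$ and $c=sc^*$. Since $h^*$ has no nonzero complex zero, $\tilde h$ has finitely many zeros. So $\tilde h(s,\cdot)$ has no real zero for all small $s>0$.

Suppose all these slices were extremal. Lemma 4.1 would give $|\tilde h(s,\cdot)|_w=O(s)$. A coefficient of weight $l$ of the slice is a polynomial in $s$ of degree at most $l$. Its $s^l$ term comes from $h^*$, and its lower terms come from $\tilde h-h^*$. Being $O(s^l)$, it would have no lower terms. This gives $\tilde h=h^*$, a contradiction.

Hence there is $s_1>s_0\ge0$ such that $h(s_1,\cdot)$ has no real zero and has index different from $\Pi$. On the other hand, $h(s,\cdot)^{1/s}\to h^*(1,\cdot)$ as $s\to\infty$. So $h(s_2,\cdot)$ is extremal for some $s_2>s_1$.

Choose $B$ so that $(h_1,\dots,h_N)$ has no zero with $s\in[s_1,s_2]$ and $z\notin\operatorname{int}B$. A continuous map close enough to $h$ on $[s_1,s_2]\times B$ has the same two end indices, and its last $N$ components have no common zero on $[s_1,s_2]\times\partial B$. By homotopy invariance it has a zero in this cylinder.

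The same cylinder serves for a neighborhood of $P$. Finitely many such neighborhoods cover the compact set $\{P(0)=0,\ |P|_w=1,\ \tau(P)\le0\}$. For small $\varepsilon$ they also cover the corresponding set with $\tau(P)\le\varepsilon$. □

**Remark 4.1.** By homogeneity, $h^*(s,\cdot)$ has index $\Pi$ for $s>0$ and $-\Pi$ for $s<0$. The same cylinder argument shows that every continuous map close enough to $h^*$ on $\{|y|\le1/2\}$ has a zero in that ball.

## 5. BLPP where the KKT condition fails stably

We now let the leader choose polynomial perturbations of the lower-level data. Let $x=(x_f,x_0,\dots,x_N)$ consist of $m+1$ polynomials in $y$ of degree less than $D$, identified with their coefficients. Thus $n=(m+1)\binom{m+D-1}{m}$. The model lower level is

$$f^\circ(x,y)=-s+x_f(y),\qquad h_j^\circ(x,y)=h_j^*(y)+x_j(y),\qquad g^\circ(x,y)=|y|^2-1 .$$

The model functions $F^\circ$ and $G^\circ$ are defined below. Smooth data $(F,G,f,g,h)$ are called *$\eta$-close* to the model if:

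- $F,f,h$ differ from the model functions by less than $\eta$ in the $C^{D+1}$ norm on $\{|x|\le1,\ |y|\le4\}$;
- $G,g$ differ from the model functions by less than $\eta$ in the supremum norm on $R^n\times R^m$.

These data form an open set in the Whitney $C^\infty$ topology.

We first bring a perturbed system into the form used in §4. Since $Q$ is admissible and $h_j^*-Q_j$ is divisible by $s$, induction on the degree shows that every polynomial in $y$ of degree less than $D$ can be written as

$$\sum_{j=1}^N b_jh_j^*+P_0,\qquad \deg b_j\le D-3,\quad P_0\text{ multi-affine of degree less than }D .$$

Fix a linear space $\mathcal B$ of tuples $b$ for which this representation is unique. Given $(x,y)$ and $b\in\mathcal B$, define functions of $v\in R^m$ by

$$k_j(v)=h_j(x,y+v)\quad(j\ge1),\qquad k_0(v)=h_0(x,y+v)-\sum_{j=1}^Nb_j(v)k_j(v).$$

The map $k$ has the same zeros as $h(x,y+\cdot)$. We choose $b$ so that the Taylor polynomial of $k_0$ of degree $D-1$ at $0$ is multi-affine. This is a linear system for $b$ and that Taylor polynomial. For the model at $(x,y)=0$ the system is nonsingular and has the zero solution. So it has a unique, small solution for small $\eta$ and small $(x,y)$.

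Let $\mathbf P(x,y)\in\mathcal P$ consist of the Taylor polynomials at $0$ of the functions $k_j$, of degrees $d_j-1$. It is a rational function of the derivatives $\partial_y^\alpha h(x,y)$ with $|\alpha|<D$. Consequently, near the origin, $\mathbf P$ tends in $C^2$ to its model version $\mathbf P^\circ$ as $\eta\to0$. Moreover

$$\mathbf P^\circ(x,0)=(x_0,\dots,x_N)\quad\text{whenever }(x_0,\dots,x_N)\in\mathcal P\text{ and }x\text{ is small}. \tag{5}$$

Thus $\mathbf P^\circ$ is a submersion at the origin.

Fix $\theta>0$ so small that $\theta\varrho^D<\varepsilon$ and

$$\max_j|h_j^*(v)|/|v|^{d_j}\ge3\theta\qquad\text{for all }v\neq0. \tag{6}$$

**Lemma 5.1.** *If $\Omega$ is a small enough closed ball about the origin of $R^n\times R^m$ and $\eta$ is small enough, then the following hold for all $(x,y)\in\Omega$, where $P=\mathbf P(x,y)$.*

(i) $|k_j(v)-h_j^*(v)-P_j(v)|\le\theta|v|^{d_j}$ *for* $|v|\le3$.

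(ii) *If $P=0$, then $Y(x)=S(x)=\{y\}$.*

(iii) *If $y\in S(x)$, then $\tau(P)\ge\varepsilon|P|_w\ge\varepsilon\|P\|$.*

*Proof.* By shrinking $\Omega$ and $\eta$ we can make $k-h^*$ as small as we like in $C^D$ on $\{|v|\le3\}$. Taylor's formula then gives (i). We can also arrange that:

- $|y|+\varrho|P|_w<1/2$;
- $|\nabla_yf(x,y')+(1,0,\dots,0)|\le\theta$ for $|y'|\le1$;
- $g(x,y')<0$ for $|y'|\le1/2$, and $g(x,y')>0$ for $|y'|\ge2$.

Part (ii) now follows from (i) and (6).

For (iii), let $y\in S(x)$ and $\rho=|P|_w>0$. We have $P(0)=0$ because $h(x,y)=0$. By (i), on $\{|v|\le\varrho\}$ the function $\rho^{-d_j}k_j(\rho v)$ is within $\theta\varrho^D<\varepsilon$ of $h_j^*+P_j^{1/\rho}$. Suppose that $\tau(P)\le\varepsilon\rho$. Proposition 4.1 then gives $v$ with $k(\rho v)=0$, $|v|\le\varrho$, and first coordinate at least $\varepsilon$. So $y+\rho v\in Y(x)$, and

$$f(x,y+\rho v)-f(x,y)\le\rho(-\varepsilon+\theta\varrho)<0 .$$

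This contradicts $y\in S(x)$. The last inequality in (iii) holds because $|P|_w\le1$. □

Let $F^\circ$ be the Taylor polynomial of degree two at the origin of

$$\tau(\mathbf P^\circ(x,y))+|x|^2+|y|^2 .$$

The function $\varphi^\circ=F^\circ-\tau\circ\mathbf P^\circ$ has zero gradient and Hessian $2\,\mathrm{Id}$ at the origin. Fix $\Omega$ as in Lemma 5.1, and so small that this Hessian is at least $\tfrac32\mathrm{Id}$ on $\Omega$.

Finally let $G^\circ=|x|^2-\delta^2$. We take $\delta>0$ so small that, for $|x|\le2\delta$, Remark 4.1 applies to $h^\circ(x,\cdot)$ with room to spare, and every zero of $h^\circ(x,\cdot)$ with $|y|\le2$ satisfies $(x,y)\in\operatorname{int}\Omega$. The latter is possible because $h^*$ vanishes only at the origin. All functions of the model are polynomials.

**Theorem 5.1.** *Let $\nu\ge5$ be odd, $D=3\nu-3$ and $m=D+4$. There is $\eta>0$ such that every BLPP that is $\eta$-close to the model has the following properties.*

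(i) *$S(x)\ne\varnothing$ whenever $G(x,y)\le0$ for some $y$. There is a unique global solution $(\bar x,\bar y)$, and*

$$F(x,y)\ge F(\bar x,\bar y)+\tfrac12|(x,y)-(\bar x,\bar y)|^2\qquad\text{on }\mathcal F .$$

*At this solution $G$ and $g$ are inactive, $Y(\bar x)=\{\bar y\}$, and $\nabla_yh=0$.*

(ii) *At $(\bar x,\bar y)$ the KKT condition of order $D$ holds, and the Fritz John condition of order $D-1$ fails.*

(iii) *There are arbitrarily close programs that have the same problem $(\mathrm P_{\bar x})$ and the same derivatives up to order $D-1$ at $(\bar x,\bar y)$, and in which $F$ decreases with nonzero slope along a feasible $C^1$ curve from $(\bar x,\bar y)$.*

(iv) *For small $t>0$ there are points $(x_t,y_t)\to(\bar x,\bar y)$ with $y_t\in Y(x_t)$, $G(x_t,y_t)<0$ and*

$$F(x_t,y_t)\le F(\bar x,\bar y)-t/4 .$$

*There are also smooth functions $e_t(y)$ with $\|e_t\|_{C^l}=O(t^{D-l})$ for $0\le l<D$, such that $y_t$ is the only feasible point of $(\mathrm P_{x_t})$ when $h_0$ is replaced by $h_0+e_t$.*

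*Proof.* (i) For small $\eta$, the inequality $G(x,y)\le0$ implies $|x|\le2\delta$. The set $Y(x)$ is then compact, and it is nonempty by Remark 4.1. So $S(x)\neq\varnothing$. The choice of $\delta$ also gives $\mathcal F\subseteq\Omega$.

Let $\varphi=F-\tau\circ\mathbf P$. As $\eta\to0$, $\varphi$ tends to $\varphi^\circ$ in $C^2(\Omega)$. By (5), the set $\Sigma=\{\mathbf P=0\}\cap\Omega$ contains points tending to the origin. Let $(\bar x,\bar y)$ minimize $\varphi$ over $\Sigma$. Since the origin is the only minimizer of $\varphi^\circ$ on $\Omega$, the point $(\bar x,\bar y)$ tends to the origin as $\eta\to0$.

In particular, $G$ and $g$ are inactive at $(\bar x,\bar y)$, and this point lies in $\mathcal F$ by Lemma 5.1(ii). Since $\mathbf P$ is a submersion there, some linear functional $\gamma$ on $\mathcal P$ satisfies

$$\nabla(\varphi-\gamma\circ\mathbf P)(\bar x,\bar y)=0 .$$

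Moreover $\gamma\to0$ as $\eta\to0$, because $\nabla\varphi^\circ(0)=0$. For small $\eta$ we therefore have $|\gamma(P)|\le\varepsilon\|P\|$ and $|\gamma(\omega)|\le1/2$, and the Hessian of $\varphi-\gamma\circ\mathbf P$ is at least $\mathrm{Id}$ on $\Omega$. Write

$$F=(\varphi-\gamma\circ\mathbf P)+(\tau+\gamma)\circ\mathbf P .$$

By Lemma 5.1(iii), the second term is nonnegative on $\mathcal F$, and it vanishes at $(\bar x,\bar y)$. Strong convexity of the first term gives the growth inequality, and hence uniqueness. Finally, $\mathbf P(\bar x,\bar y)=0$ gives $k'(0)=0$, and therefore $\nabla_yh(\bar x,\bar y)=0$.

For later use, put $\Lambda=\tau+\gamma$. We have shown that

$$F'(\bar x,\bar y)=\Lambda\circ\mathbf P'(\bar x,\bar y),\qquad \Lambda(\omega)\ge\tfrac12 . \tag{7}$$

(ii) Since $\mathbf P$ is a smooth function of the derivatives $\partial_y^\alpha h$ with $|\alpha|<D$, (7) is a KKT condition of order $D$.

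Consider next the functions $F$, $\partial_y^\alpha f$ and $\partial_y^\alpha h_j$ with $|\alpha|\le D-2$, first for the model at the origin. The gradients of those other than $F$ are linearly independent, because $x$ contains all the corresponding Taylor coefficients. Now take the direction in which $x_0$ varies by $\omega$ and all other variables are fixed. It annihilates these gradients, since $\omega$ is a form of degree $D-1$. By (2) and (5), the derivative of $F^\circ$ in this direction is $1$.

So all the gradients in (1), with $r=D-1$, are linearly independent. This property persists for small $\eta$ at $(\bar x,\bar y)$.

(iii) Let $\ell(x)$ be the constant term of $x_f$. The map $(\ell,\mathbf P)$ is a submersion at $(\bar x,\bar y)$, since this is true for the model at the origin. For small $t>0$, replace $h_0$ by

$$h_0+t\,\ell(x-\bar x)\,\omega(y-\bar y).$$

The added term vanishes at $x=\bar x$ and has order $D$ at $(\bar x,\bar y)$. The new map $\hat{\mathbf P}$ vanishes at that point. Because $\omega$ is multi-affine, its derivative there is $\mathbf P'+t\,\ell(\cdot)\,\omega$, which is onto.

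Choose a direction $d$ with $\ell(d)=1$ and $\mathbf P'd=-t\omega$. It is tangent to the manifold $\{\hat{\mathbf P}=0\}$. By Lemma 5.1(ii), this manifold consists, near $(\bar x,\bar y)$, of feasible points of the new program. By (7), $F'd=-t\Lambda(\omega)<0$.

(iv) Since $\mathbf P$ is a submersion, there is a $C^1$ curve $(x_t,y_t)$ starting at $(\bar x,\bar y)$ with $\mathbf P(x_t,y_t)=-t\omega$. As $\omega(0)=0$, we have $h(x_t,y_t)=0$. The inequality constraints remain inactive for small $t$. By (7),

$$F(x_t,y_t)=F(\bar x,\bar y)-t\Lambda(\omega)+o(t)\le F(\bar x,\bar y)-t/4 .$$

Let $\chi:R^m\to[0,1]$ be smooth, compactly supported, and equal to $1$ on the unit ball. Put $T=\theta^{-1}\max_{|v|=1}|\omega(v)|$ and

$$e_t(y_t+v)=t\,\omega(v)\,\chi\big(v/(Tt)\big).$$

Then $\|e_t\|_{C^l}=O(t^{D-l})$. Let $k$ be the map defined above at $(x_t,y_t)$. By Lemma 5.1(i), for $|v|\le3$,

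$$|k_0(v)+e_t(y_t+v)-h_0^*(v)|\le\theta|v|^D+t|\omega(v)|\big(1-\chi(v/(Tt))\big)\le2\theta|v|^D ,$$

because the last term in the middle vanishes unless $|v|\ge Tt$. Also $|k_j(v)-h_j^*(v)|\le\theta|v|^2$ for $j\ge1$. By (6), $v=0$ is the only zero of the perturbed system with $|v|\le3$. This proves (iv). □

**Corollary 5.1.** *Consider any program in Theorem 5.1, and let $0\le l<D$.*

(i) *Let $\psi$ be a gap function of order $l$ at $(\bar x,\bar y)$, and let $\vartheta>1/(D-l)$. Then for no $\mu>0$ is $(\bar x,\bar y)$ a local solution of*

$$\min_{x,y}\ F(x,y)+\mu\max\{\psi(x,y),0\}^{\vartheta}\qquad\text{s.t. } y\in Y(x),\quad G(x,y)\le0 .$$

*In particular, if $l\le D-2$, the reformulation with the constraint $\psi\le0$ is not partially calm at $(\bar x,\bar y)$.*

(ii) *The optimal value of the BLPP is not Hölder continuous at the given data, with respect to the $C^l$ norm of $h$, with any exponent larger than $1/(D-l)$.*

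*Proof.* Use the points of Theorem 5.1(iv). By Definition 2.2, $\psi(\bar x,\bar y)\le0$, and $\max\{\psi(x_t,y_t),0\}=O(t^{D-l})$. So the penalty at $(x_t,y_t)$ is $o(t)$, while $F$ has decreased by at least $t/4$. This gives (i). The point $(x_t,y_t)$ is feasible for the BLPP with $h_0+e_t$ in place of $h_0$, which gives (ii). □

Given $r$, one can choose $\nu$ with $D>r$ and $m\le\max\{16,r+10\}$. This yields the statements of the title and the abstract. If $G^\circ$ and $g^\circ$ are kept fixed, the open set contains all polynomial data $F,f,h$ of a given degree whose coefficients are close to those of the model. A small random perturbation of the coefficients therefore does not restore a multiplier rule of order less than $D$.

It is instructive to see how the earlier approaches fail on these programs. At the solution, $\nabla_yh=0$ and $\nabla_yf\ne0$. So the lower level has no KKT multiplier, and the classical reformulation loses the solution. Fritz John multipliers, as used in [14, 18], restore feasibility but not optimality. Indeed, by Theorem 5.1(ii), $F$ has a nonzero derivative along the manifold on which all $\partial_y^\alpha f$ and $\partial_y^\alpha h_j$ with $|\alpha|\le D-2$ are constant. No reformulation whose active constraints are built from these quantities alone can have a local solution at $(\bar x,\bar y)$.

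The function $\psi$ does extend to equality constraints, as Example 2.1 shows. But by Corollary 5.1, neither this extension nor any other that is Lipschitz in the data for the supremum norm is generically partially calm.

Our construction increases the number of follower variables together with the order. We do not know whether the order required on an open set of programs is unbounded when $m$ is fixed and only $n$ grows.

## References

[1] Arnold, V. I. 1978. Index of a singular point of a vector field, the Petrovskii-Oleinik inequality, and mixed Hodge structures. *Funct. Anal. Appl.* **12** 1–12.

[2] Bai, K., J. J. Ye. 2022. Directional necessary optimality conditions for bilevel programs. *Math. Oper. Res.* **47** 1169–1191.

[3] Bai, K., W. Yao, J. J. Ye, J. Zhang. 2026. Directional first order approach for a class of bilevel programs. arXiv:2602.22573.

[4] Beck, Y., D. Bienstock, M. Schmidt, J. Thürauf. 2023. On a computationally ill-behaved bilevel problem with a continuous and nonconvex lower level. *J. Optim. Theory Appl.* **198** 428–447.

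[5] Bolte, J., Q.-T. Le, E. Pauwels, S. Vaiter. 2024. Geometric and computational hardness of bilevel programming. arXiv:2407.12372.

[6] Burke, J. V., A. S. Lewis, M. L. Overton. 2001. Optimal stability and eigenvalue multiplicity. *Found. Comput. Math.* **1** 205–225.

[7] Cattani, E., A. Dickenstein. 2005. Introduction to residues and resultants. A. Dickenstein, I. Z. Emiris, eds. *Solving Polynomial Equations*. Springer, Berlin, 1–61.

[8] Franek, P., M. Krčál. 2015. Robust satisfiability of systems of equations. *J. ACM* **62**(4). arXiv:1402.0858.

[9] Günzel, H., H. Th. Jongen, O. Stein. 2008. Generalized semi-infinite programming: On generic local minimizers. *J. Global Optim.* **42** 413–421.

[10] Henrion, R., T. Surowiec. 2011. On calmness conditions in convex bilevel programming. *Appl. Anal.* **90** 951–970.

[11] Iarrobino, A., J. Emsalem. 1978. Some zero-dimensional generic singularities; finite algebras having small tangent space. *Compositio Math.* **36** 145–188.

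[12] Jiang, X., C. He, M. Hong, S. Zhang. 2026. On the nature of regularity assumptions in bilevel optimization with constrained lower-level problem. arXiv:2605.14409.

[13] Jongen, H. Th., V. Shikhman. 2012. Bilevel optimization: On the structure of the feasible set. *Math. Programming* **136** 65–89.

[14] Ke, R., W. Yao, J. J. Ye, J. Zhang. 2022. Generic property of the partial calmness condition for bilevel programming problems. *SIAM J. Optim.* **32** 604–634.

[15] Khovanskii, A. G. 1979. Index of a polynomial vector field. *Funct. Anal. Appl.* **13** 38–45.

[16] Ma, X., W. Yao, J. J. Ye, J. Zhang. 2023. Combined approach with second-order optimality conditions for bilevel programming problems. *J. Convex Anal.* **30** 1173–1201.

[17] Szafarczyk, R. 2023. New elementary components of the Gorenstein locus of the Hilbert scheme of points. *Comm. Algebra* **51**.

[18] Ye, J. J. 2006. Constraint qualifications and KKT conditions for bilevel programming problems. *Math. Oper. Res.* **31** 811–824.

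[19] Ye, J. J., D. L. Zhu. 1995. Optimality conditions for bilevel programming problems. *Optimization* **33** 9–27.

[20] Ye, J. J., D. L. Zhu. 2010. New necessary optimality conditions for bilevel programs by combining the MPEC and value function approaches. *SIAM J. Optim.* **20** 1885–1905.
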